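\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo}
\usepackage[margin=1in]{geometry}

\newcommand{\bx}{{\bf x}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bp}{{\bf p}}
\newcommand{\be}{{\bf e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tG}{\tilde{\Gamma}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\head}[1]{\vskip 0.2truein\noindent{\bf #1}.\ }
\newcommand{\remk}[1]{\vskip 0.2truein\noindent\textit{Remark #1}.\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}
\centerline{\Large \bf A characterisation of the $\alpha$-transformation}
\centerline{\Large \bf in the analysis of compositional data}
\vskip 0.2truein
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The analysis of compositional data requires a measure of dissimilarity on the simplex, and there is no agreement on which to use. The $\alpha$-transformations interpolate between the log-ratio and Euclidean metrics. Pantazis et al.\ \cite{ptw} argued that the data should select the metric, but noted that it is unclear how this could be done non-parametrically. We show that the $\alpha$-transformations are forced by one qualitative requirement. Call a dissimilarity conditionally coherent if, whenever two compositions contain the same amount of some part, the subcompositions omitting that part determine which of the two is nearer to a third. The amount may be measured in any smooth way. With at least four parts, every smooth conditionally coherent dissimilarity has the contours of an $\alpha$-transformation followed by either a projective distance of constant curvature or a weighted power divergence. No invariance, symmetry or functional form is assumed, and the result fails for three parts. In particular, the $\alpha$-metrics are the only conditionally coherent metrics which treat the parts alike and come from a transformation to Euclidean space of the same dimension. It also follows that the best of all analytic conditionally coherent dissimilarities can be selected at rate $n^{-1/2}$, without any model for the data.
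\end{abstract}

\section{Introduction}

A composition with $D$ parts is a vector of proportions. We take the proportions to be positive, so that the sample space is the open simplex
\[
\cS=\Big\{\bx=(x_1,\ldots,x_D)^\top:\ x_j>0,\ \sum_{j=1}^D x_j=1\Big\},
\]
of dimension $d=D-1$. Clustering, nearest-neighbour methods and Fr\'echet means all need a measure of dissimilarity on $\cS$. Aitchison \cite{ait86,ait92} advocated the Euclidean distance between the centred log-ratios
\[
w_j(\bx)=\log x_j-D^{-1}\sum_{k=1}^D\log x_k,\qquad j=1,\ldots,D.
\]
Others have preferred the Euclidean distance between raw proportions \cite{baxter}, the angle between them \cite{watson}, or the spherical geometry of their square roots \cite{sw11}. Scealy and Welsh \cite{sw14} review the dispute.\medskip

Tsagris et al.\ \cite{tpw} joined the first two proposals by a family of power transformations, indexed by $\alpha$. Pantazis et al.\ \cite{ptw} took the position that theory alone cannot decide between them. They selected $\alpha$ by fitting a transformed Dirichlet model, studied its Gaussian limit as $\alpha\to0$, and left open how a metric might be chosen non-parametrically. Two parametric assumptions are involved in their approach. One is the Dirichlet model. The other is more basic: out of an infinite-dimensional set of metrics, only one curve is searched.\medskip

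The purpose of this paper is to derive that curve, together with all of its competitors, from a property shared by the four proposals above. Suppose that two rock specimens are equally wet. Then which of them is nearer to a reference specimen should be decided by the three dry compositions. We do not prescribe how wetness is measured or how dry compositions are compared. We ask only that some such rule should exist, for each part in turn. Our main result, Theorem 1, lists all smooth dissimilarities with this property when $D\ge4$. Up to relabelling of contours the list is finite-dimensional, every member is built on an $\alpha$-transformation, and every real $\alpha$ occurs. Thus the property determines the family and leaves the value of $\alpha$ to the data.\medskip

Section 2 states the property precisely and discusses earlier characterisations. Section 3 recalls the $\alpha$-transformation and describes the dissimilarities which appear in the classification. The classification itself is in Section 4, and Section 5 gives examples and the application to data-dependent choice. The main proofs are collected in Section 6.

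\section{Subcompositions and choice of metric}

Put $y_j=\log x_j$ and $t_{ij}=y_i-y_j$. Through ${\bf y}$ we identify $\cS$ with the vector space $\R^D/\R{\bf 1}_D$, and an expression such as $\bx+\bv$ refers to this structure. The images $\be_1,\ldots,\be_D$ of the standard basis vectors satisfy $\sum_j\be_j=0$, and any $d$ of them are linearly independent. Let $\bx_{(j)}$ be the subcomposition obtained by deleting part $j$ and renormalising. The compositions with a given $\bx_{(j)}$ form a line in the direction $\be_j$, which we call a \textit{$j$-ray}.\medskip

A \textit{dissimilarity} is a smooth function $\delta:\cS\times\cS\to[0,\infty)$ such that $\delta(\bx,\cdot)$ vanishes at $\bx$ and nowhere else, has a positive-definite Hessian there, and has no other critical point. Distances are therefore understood to be squared, and asymmetric divergences are allowed. The \textit{local metric} of $\delta$ is the Riemannian metric $g$ defined by $\delta(\bx,\bx+\bv)=g_\bx(\bv,\bv)+O(|\bv|^3)$. A \textit{balance} for part $j$ is any smooth function $h_j$ on $\cS$ whose derivative along $j$-rays never vanishes. The word is borrowed from \cite{ep}, where it means a particular log-contrast.

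\head{Definition}\textit{A dissimilarity $\delta$ is conditionally coherent if for each $j$ there is a balance $h_j$ such that, among triples with $h_j(\bx')=h_j(\bx'')$, the sign of
\[
\delta(\bx,\bx')-\delta(\bx,\bx'')
\]
is a function of $(\bx_{(j)},\bx'_{(j)},\bx''_{(j)})$.}
\vskip 0.2truein

Some conditioning is unavoidable. If $\bx'$ is on the $j$-ray through $\bx$, and $\bx''$ is close to $\bx$ but off that ray, then moving $\bx'$ along the ray changes the sign. A sufficient condition for conditional coherence is a decomposition
\begin{equation}
\delta(\bx,\bx')=A_j(h,h')+B_j(h,h')\,\delta_j(\bx_{(j)},\bx'_{(j)}),\qquad B_j>0,
\label{decomp}
\end{equation}
where $h=h_j(\bx)$ and $h'=h_j(\bx')$. For Aitchison's distance, (\ref{decomp}) is Pythagoras' theorem with $h_j=w_j$. For the Euclidean distance it is the law of cosines, $h_j$ being the distance to the $j$th vertex. For the Kullback--Leibler divergence it is the chain rule, with $h_j=x_j$. As the Euclidean case shows, the subcompositions need not be compared by the same formula as the full compositions.\medskip

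Earlier characterisations assume more structure. Chentsov's theorem \cite{chentsov} obtains the Fisher--Rao metric from invariance under Markov embeddings between simplices of all dimensions. Aitchison's criteria \cite{ait92} include perturbation invariance, which builds in the log-ratio scale. The same is true of the recent five-axiom characterisation of his distance by Papamichalis and Ruane \cite{pr}, who also study the reversal of rankings when a part is dropped. Csisz\'ar \cite{csiszar} derives a power family from axioms on selection rules. Campbell and Wong \cite{cw} characterise the excess growth rate, a log-ratio divergence, using a prescribed chain rule.\medskip

The closest precedents known to us are in the measurement of inequality. Shorrocks \cite{shorrocks} characterises the generalised entropy indices by decomposability with an unknown aggregator, with groups summarised by their arithmetic means. Foster and Shneyerov \cite{fs} allow power means in an additive decomposition and obtain a two-parameter family, and Magdalou and Nock \cite{mn} treat decomposable divergences. Our Type II family below is a two-argument relative of these. In the present setting $D$ is fixed, and both the balances and the law of aggregation are unknown. The power transformation is therefore a conclusion, and so is the appearance of general Mahalanobis and curved distances.

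\section{Review of the $\alpha$-transformation}

Following \cite{tpw,ptw}, for $\alpha\ne0$ let
\[
{\bf u}_\alpha(\bx)=\Big(\sum_{k=1}^Dx_k^\alpha\Big)^{-1}(x_1^\alpha,\ldots,x_D^\alpha)^\top,\qquad
\bv_\alpha(\bx)=\alpha^{-1}\{D{\bf u}_\alpha(\bx)-{\bf 1}_D\},
\]
and let $\bv_0={\bf w}$, the limit as $\alpha\to0$. The image of $\bv_\alpha$ is an open simplex in $H=\{\bv:\sum_jv_j=0\}$, or all of $H$ if $\alpha=0$. The $\alpha$-metric is $\Delta_\alpha(\bx,\bx')=\|\bv_\alpha(\bx)-\bv_\alpha(\bx')\|$. We need two larger families built on the same transformation.

\head{Type I}Choose $\alpha,\kappa\in\R$ and follow $\bv_\alpha$ by a non-singular projective map into $\R^d$,
\begin{equation}
\bp(\bx)=\frac{{\bf A}\bv_\alpha(\bx)+{\bf a}}{1+{\bf c}^\top\bv_\alpha(\bx)},\qquad {\bf c}\in H,
\label{proj}
\end{equation}
such that the denominator and $1+\kappa\|\bp\|^2$ are positive on $\cS$. With $\bp=\bp(\bx)$ and $\bp'=\bp(\bx')$, put
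\[
m(\bx,\bx')=\frac2\kappa\left\{1-\frac{1+\kappa\,\bp^\top\bp'}{\sqrt{(1+\kappa\|\bp\|^2)(1+\kappa\|\bp'\|^2)}}\right\},
\]
read as $\|\bp-\bp'\|^2$ when $\kappa=0$. This is the squared chordal distance in the Beltrami--Klein model of the space of constant curvature $\kappa$. In that model geodesics are straight lines and the inverse of the metric tensor is
\begin{equation}
(1+\kappa\|\bp\|^2)({\bf I}_d+\kappa\,\bp\bp^\top).
\label{klein}
\end{equation}

\head{Type II}Choose $\gamma,\beta\in\R$ and weights $\lambda_1,\ldots,\lambda_D$ with sum $\lambda_+$. The weights are positive and finite, with two permitted exceptions: one weight may be infinite; or, if $\gamma=0$, one weight may be negative provided that $\lambda_+<0$. Put $\omega_j=\lambda_j/\lambda_+$, read as the indicator of the infinite weight if there is one, and
\begin{gather*}
s_j(\bx)=y_j-\frac1\gamma\log\sum_{k=1}^D\omega_kx_k^\gamma,\\
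\psi(s,s')=\frac{(\gamma-\beta)e^{\gamma s}+\beta e^{\gamma s'}-\gamma e^{(\gamma-\beta)s+\beta s'}}{\beta\gamma(\gamma-\beta)}.
\end{gather*}
Both are extended by continuity where a denominator vanishes. Define
\begin{equation}
m(\bx,\bx')=\sum_{j=1}^D\lambda_j\,\psi\{s_j(\bx),s_j(\bx')\}.
\label{typeII}
\end{equation}
Here and below, a term with infinite weight is omitted. The function $\psi$ generates the alpha--beta divergences of \cite{cca}. For equal weights and $\gamma\neq0$, (\ref{typeII}) is a Cressie--Read power divergence \cite{cr} between ${\bf u}_\gamma(\bx)$ and ${\bf u}_\gamma(\bx')$.

\section{Classification of conditionally coherent geometries}

\subsection{The general case}

The main result is as follows.

\head{Theorem 1}\textit{Let $D\ge4$.}
\begin{itemize}
\item[(a)] \textit{Every $m$ of Type I or Type II is a conditionally coherent dissimilarity.}
\item[(b)] \textit{If $\delta$ is any conditionally coherent dissimilarity, there is a single $m$ of Type I or Type II such that, for every $\bx$, the gradient of $\delta(\bx,\cdot)$ is everywhere a positive multiple of that of $m(\bx,\cdot)$. Hence $\delta$ and $m$ have the same contours (connected components of level sets) about every point.}
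\item[(c)] \textit{If in addition each $\delta(\bx,\cdot)$ is real-analytic, then
\[
\delta(\bx,\bx')=\phi_\bx\{m(\bx,\bx')\}
\]
for strictly increasing functions $\phi_\bx$. Hence $\delta$ and $m$ rank the neighbours of every point identically.}
\end{itemize}

\noindent The proof is in Section 6. Some comments follow.

\remk{1}The freedom in $\phi_\bx$ cannot be removed, because conditional coherence concerns rankings only. Apart from this, the solutions depend on finitely many parameters. We have not assumed the triangle inequality, symmetry in the two arguments, symmetry in the parts, or any behaviour at the boundary.

\remk{2}The condition $D\ge4$ is sharp. Let $D=3$, and let $F$ be any permutation-symmetric, analytic, strictly convex function on $H$ with a non-degenerate minimum $F(0)=0$. Put $\delta(\bx,\bx')=F\{{\bf w}(\bx')-{\bf w}(\bx)\}$. For fixed $\bx$ and $w_3(\bx')$, this is an even, strictly convex function of $t_{12}(\bx')-t_{12}(\bx)$, and so it ranks by the absolute value of that difference. The other parts behave in the same way. We obtain an infinite-dimensional family of contours.

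\remk{3}The model of \cite{ptw} is in the list. Take Type II with $\beta=0$ and all weights equal to $b$. Then $m$ is $bD/\gamma^2$ times the Kullback--Leibler divergence $\sum_ju_j\log(u_j/u_j')$, where ${\bf u}={\bf u}_\gamma(\bx)$ and ${\bf u}'={\bf u}_\gamma(\bx')$. Consequently $\exp\{-m(\bx,\cdot)\}$ is proportional to the density, in log-ratio coordinates, under which ${\bf u}'$ is Dirichlet with parameters
\[
b_j=\frac{b}{\gamma^2}(1+\gamma c_j),\qquad (c_1,\ldots,c_D)^\top=\bv_\gamma(\bx).
\]
This is the scaling in Proposition 1 of \cite{ptw}. The large Dirichlet parameters found there correspond to fixed weights in (\ref{typeII}), and the Gaussian limit corresponds to the member $\gamma=0$.

\subsection{Riemannian metrics and transformations}

The power $\alpha$ is already determined by the local metric. For a Riemannian metric $g$ on $\cS$, write $\langle\cdot,\cdot\rangle$ for the induced inner product of covectors, and put $\Gamma_{ij}=\langle\dd t_{ij},\dd t_{ij}\rangle$. If $g^{-1}$ is the covariance of a small measurement error, $\Gamma_{ij}$ is the variance of a log-ratio. Consider two conditions.
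\begin{itemize}
\item[(R1)] For each $j$, the ratios $\Gamma_{kl}/\Gamma_{k'l'}$ whose indices all differ from $j$ are constant on $j$-rays.
\item[(R2)] For each $j$, the hyperplanes orthogonal to $\be_j$ form an integrable distribution.
\end{itemize}
The first says that correlations between log-ratios do not depend on parts which are not involved in them. The second says that, locally, each part has a balance uncorrelated with the remaining subcomposition.

\head{Theorem 2}\textit{Let $D\ge4$. A smooth Riemannian metric on $\cS$ satisfies (R1) and (R2) if and only if it is a positive function times the local metric of a Type I dissimilarity. The value of $\alpha$ is unique.}

\remk{4}The proof gives $\alpha$ a direct meaning. If parts $1$ and $2$ are multiplied by $e^s$, then $\Gamma_{12}/\Gamma_{34}$ is multiplied by $e^{-2\alpha s}$. For Type II this index is $\gamma/2$. A Dirichlet model fitted with power $\gamma$ therefore points to a geometry with index $\gamma/2$, rather than to $\Delta_\gamma$.
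\vskip 0.2truein

In practice a metric is usually chosen by transforming the data to $\R^d$ and then applying standard methods. Here the conclusion is especially simple.

\head{Corollary 1}\textit{Let $D\ge4$ and let ${\bf T}:\cS\to\R^d$ be smooth and injective, with non-singular derivative. Then $\|{\bf T}(\bx)-{\bf T}(\bx')\|^2$ is conditionally coherent if and only if ${\bf T}$ has the form (\ref{proj}). If the distance is also unchanged by permuting the parts, it is a constant multiple of $\Delta_\alpha$.}

\head{Proof of Corollary 1}Sufficiency is Theorem 1(a) with $\kappa=0$. For necessity, call the squared distance $\delta$. By Lemma 1 of Section 6 and Theorem 2, its local metric is $e^{2f}g$, where $g$ is the local metric of a Type I dissimilarity $m$. As $m$ is symmetric in its arguments, $m(\bx,\bx+\bv)=g_{\bx+\bv/2}(\bv,\bv)+O(|\bv|^4)$, and similarly for $\delta$. Hence
\[
e^{-2f(\bx)}\delta(\bx,\bx+\bv)-m(\bx,\bx+\bv)=\dd f(\bv)\,g_\bx(\bv,\bv)+O(|\bv|^4).
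\]
Lemma 3(c) gives $\dd f=0$. Since the local metric of $\delta$ is flat, $\kappa=0$. Then ${\bf T}\circ\bp^{-1}$ multiplies lengths by a constant on a connected open set, so it is a similarity, and ${\bf T}$ has the form (\ref{proj}).

Under permutation invariance, each permutation acts on the image of ${\bf T}$ by a Euclidean motion, which preserves the hyperplane at infinity. Thus ${\bf c}\in H$ is fixed by all permutations, and ${\bf c}=0$. Finally, $\|{\bf A}\bv\|^2$ is a permutation-invariant quadratic form on $H$, so it is a multiple of $\|\bv\|^2$.\done

\section{Statistical consequences}

\subsection{Examples}

Table \ref{tab} locates some familiar measures in the classification.

\begin{table}[ht]
\caption{Conditionally coherent dissimilarities, up to increasing functions.\label{tab}}
\centering
\begin{tabular}{llc}
\noalign{\smallskip}\hline
Measure & Type & Index $\alpha$\\ \hline
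Aitchison; Mahalanobis on log-ratios & I, $\kappa=0$ & $0$\\
Euclidean; Mahalanobis on proportions & I, $\kappa=0$ & $1$\\
$\alpha$-metric & I, $\kappa=0$ & $\alpha$\\
Angle between compositions & I, $\kappa>0$ & $1$\\
Hellinger; Fisher--Rao & I, $\kappa>0$ & $1/2$\\
Kullback--Leibler; Pearson; R\'enyi & II, $\gamma=1$ & $1/2$\\
Excess growth rate & II, $\gamma=0$ & $0$\\ \hline
\end{tabular}
\end{table}

Some close relatives are excluded when $D\ge4$. By Corollary 1, a conditionally coherent transformation maps rays to straight lines. The transformation of Clarotto et al.\ \cite{cam} centres the vector $(x_j^\alpha)$ instead of renormalising it. It bends generic rays unless $\alpha$ is $0$ or $1$, so it is not conditionally coherent for other $\alpha$. The Jensen--Shannon divergence is excluded by Lemma 3(a). It agrees with $1-\sum_j(x_jx_j')^{1/2}$ to third order, and at the barycentre the fourth-order difference is a non-zero multiple of $\sum_j(x_j'-x_j)^4$.

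\subsection{Data-dependent choice of metric}

Let $(\bx_i,z_i)$, $i=1,\ldots,n$, be independent and identically distributed, where $z_i$ is a class label, a response or any other side information. For a measurable loss $L$ with values in $[0,1]$, define
\[
R(\delta)=E\,L\big(z_1,z_2,z_3,\operatorname{sign}\{\delta(\bx_1,\bx_2)-\delta(\bx_1,\bx_3)\}\big).
\]
For example, $R(\delta)$ may be the probability that $z_1=z_2\ne z_3$ and yet $\bx_3$ is at least as near to $\bx_1$ as $\bx_2$ is. Let $R_n(\delta)$ be the corresponding average over ordered triples of distinct observations. Let $\mathcal C$ be the class of all real-analytic conditionally coherent dissimilarities, and let $\hat\delta$ be a measurable minimiser of $R_n$ over $\mathcal C$.

\head{Corollary 2}\textit{For $D\ge4$ there is a constant $C_D$ such that, for every distribution, every loss and every $n\ge3$,}
\[
E\,R(\hat\delta)-\inf_{\delta\in\mathcal C}R(\delta)\le C_D\,n^{-1/2}.
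\]

\head{Proof of Corollary 2}By Theorem 1(c), the sign functions arising from $\mathcal C$ are those of Types I and II. These form a family definable in the real exponential field, which is o-minimal \cite{wilkie}. A definable family of sets in an o-minimal structure has finite Vapnik--Chervonenkis dimension \cite{laskowski}. This applies to the sets of triples on which the sign takes a given value. Now $R_n$ is an average, over permutations of the sample, of means of $\lfloor n/3\rfloor$ independent terms \cite{hoeffding}. Jensen's inequality and the maximal inequality for Vapnik--Chervonenkis classes \cite[Sections 2.6 and 2.14]{vw} give $E\sup_{\mathcal C}|R_n-R|\le C_Dn^{-1/2}/2$. The result follows.\done

\section{Proofs}

We use $\dd$ for the exterior derivative. When $\bx$ and a local metric $g$ are fixed, write nearby points as $\bx+\bv$ and put
\[
q(\bv)=g_\bx(\bv,\bv),\qquad \ell_j(\bv)=g_\bx(\be_j,\bv),\qquad g_{jk}=g_\bx(\be_j,\be_k).
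\]
Suppose the level sets of each $h_j$ are orthogonal to the $j$-rays, and let $X_j$ be the multiple of $\be_j$ with $X_jh_j=1$. A smooth function $F$ near $\bx$ is \textit{adapted} if $F=q+O(|\bv|^3)$ and
\begin{equation}
\dd(X_jF)\wedge\dd F\wedge\dd h_j=0,\qquad j=1,\ldots,D.
\label{adapted}
\end{equation}
This is a form of Leontief's separability condition \cite{leontief}. It is unchanged when $h_j$ is replaced by a function of $h_j$, so it depends only on $g$. If $F$ is adapted, so is $\phi(F)$ for any smooth $\phi$ with $\phi(0)=0$ and $\phi'(0)=1$.

\head{Proof of Theorem 1}We use Theorem 2 and Lemmas 1--4, which are proved below without reference to Theorem 1. Part (a) is contained in Lemma 2.

Let $\delta$ be conditionally coherent. By Lemma 1 and Theorem 2, its local metric is conformal to that of a Type I dissimilarity $m$. After dividing $\delta$ by a positive function of $\bx$, the two local metrics are equal. Both $\delta(\bx,\cdot)$ and $m(\bx,\cdot)$ are then adapted. Let $P_\bx$ be the cubic term of their difference. If $P_\bx=0$ for every $\bx$, Lemma 4 shows that their gradients are everywhere parallel.

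Otherwise $P_\bx\ne0$ on an open set. On that set, by Lemma 3(b),
\begin{equation}
\langle\dd t_{ij},\dd t_{kl}\rangle=0\qquad\text{for all distinct }i,j,k,l.
\label{star}
\end{equation}
We combine this with formulae (\ref{formA}) and (\ref{formB}) below. If $\alpha\neq0$, (\ref{star}) reads
\[
\frac{\sigma_{ik}}{z_iz_k}-\frac{\sigma_{il}}{z_iz_l}-\frac{\sigma_{jk}}{z_jz_k}+\frac{\sigma_{jl}}{z_jz_l}=0,
\]
so the matrix $(\sigma_{ij})$ is diagonal. If $\alpha=0$, it says that $\sigma(t_{ij}-\mu_i+\mu_j)(t_{kl}-\mu_k+\mu_l)$ is constant. Then $\sigma=0$, and up to a conformal factor the inner products are constant. By (\ref{star}), $a_i=\langle\dd t_{ij},\dd t_{ik}\rangle$ is the same for all distinct $j,k\neq i$, and $\Gamma_{ij}=a_i+a_j$. In both cases, throughout $\cS$,
\[
\Gamma_{ij}\propto a_ix_i^{-\gamma}+a_jx_j^{-\gamma},\qquad\gamma=2\alpha,
\]
with a factor independent of $i,j$. Put $\lambda_j=1/a_j$. Since $\Gamma_{ij}>0$ everywhere, at most one $a_j$ is non-positive, and it can be negative only if $\gamma=0$. In that case, say $a_1<0$, the form $\sum_ja_j\xi_j^2$ is positive on $\sum_j\xi_j=0$ exactly when $a_1+1/(\lambda_2+\cdots+\lambda_D)>0$, that is, when $\lambda_+<0$. The weights are therefore permitted in Type II.

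Let $m_\beta$ be the Type II dissimilarity with these weights and this $\gamma$. By Lemma 2 its local metric does not depend on $\beta$, and we may rescale $\delta$ to have the same one. The cubic term of $m_\beta(\bx,\cdot)-m_0(\bx,\cdot)$ is $\beta C_\bx$, with $C_\bx\ne0$. By Lemma 3(b), the cubic term of $\delta(\bx,\cdot)-m_0(\bx,\cdot)$ is $\beta(\bx)C_\bx$ for some number $\beta(\bx)$. Lemma 4 now applies to $\delta(\bx,\cdot)$ and $m_{\beta(\bx)}(\bx,\cdot)$.

It remains to show that $\beta(\bx)$ is constant. Let $\bx$ and $\tilde\bx$ be on the same $j$-ray. Let $m^{(j)}_\beta$ be the Type II dissimilarity for the parts other than $j$, with quadratic term $q^{(j)}$ and cubic $C^{(j)}$ at $\bx_{(j)}$. By conditional coherence and (\ref{chain}), the functions $m^{(j)}_{\beta(\bx)}(\bx_{(j)},\cdot)$ and $m^{(j)}_{\beta(\tilde\bx)}(\bx_{(j)},\cdot)$ rank points near $\bx_{(j)}$ in the same way. Their differentials are thus linearly dependent. The terms of lowest order give
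\[
\{\beta(\bx)-\beta(\tilde\bx)\}\,\dd C^{(j)}\wedge\dd q^{(j)}=0.
\]
Since $D-1\ge3$, the spheres of $q^{(j)}$ are connected and $C^{(j)}$ is a non-zero odd function. It cannot be constant on those spheres, so $\beta(\bx)=\beta(\tilde\bx)$. Any two compositions are joined by a chain of rays, so $\beta$ is constant.

In every case we have found one $m$ whose gradients are parallel to those of $\delta$. Their ratio is continuous and non-zero on the connected set $\cS\setminus\{\bx\}$, and is positive near $\bx$. This proves (b).

For (c), join $\bx$ to $\bx'$ by a path on which $m(\bx,\cdot)$ has positive derivative, as in Lemma 2. Near each point of the path other than $\bx$, the function $\delta(\bx,\cdot)$ is an analytic function of $m(\bx,\cdot)$, with positive derivative. This defines an analytic function on $(0,m(\bx,\bx')]$. By Lemma 4, the functions obtained from different paths agree near $0$. They therefore agree wherever both are defined, and together they give $\phi_\bx$.\done

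\head{Proof of Theorem 2}Sufficiency follows from Lemmas 1 and 2, because (R1) and (R2) are conformally invariant. Suppose now that they hold, and regard the $\Gamma_{ij}$ as functions of ${\bf y}\in\R^D$.

By (R1), $\Omega_l=\partial\log\Gamma_{ij}/\partial y_l$ is the same for all pairs $i,j$ not containing $l$. As $D\ge4$, any two indices $l,n$ are avoided by some pair, so $\partial_n\Omega_l=\partial_l\Omega_n$. Hence $\Omega_l=\partial_l\Omega$ for a function $\Omega$, and $\tG_{ij}=e^{-\Omega}\Gamma_{ij}$ depends only on $y_i$ and $y_j$. Each $\Omega_n$ is invariant under translation along ${\bf 1}_D$, so $\partial_n\sum_l\Omega_l=\sum_l\partial_l\Omega_n=0$. Call the constant $\sum_l\Omega_l$ by the name $2\alpha$. Then
\begin{equation}
\tG_{ij}=e^{-\alpha(y_i+y_j)}f_{ij}(t_{ij})
\label{index}
\end{equation}
for positive smooth functions $f_{ij}$ on $\R$. This gives the scaling in Remark 4, which determines $\alpha$. By Lemma 5, $f_{ij}'''=\alpha^2f_{ij}'$. We also have the triangle inequality
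\begin{equation}
\big|\tG_{ij}^{1/2}-\tG_{ik}^{1/2}\big|\le\tG_{jk}^{1/2},
\label{tri}
\end{equation}
and the squared length of a covector $\sum_i\xi_i\dd y_i$, where $\sum_i\xi_i=0$, is proportional to $-\frac12\sum_{i\ne j}\xi_i\xi_j\tG_{ij}$.

Let $\alpha\ne0$ and put $z_i=e^{\alpha y_i}$. By the differential equation, $\tG_{ij}$ is a linear combination of $z_i^{-2}$, $(z_iz_j)^{-1}$ and $z_j^{-2}$. Letting $z_j,z_k\to\infty$ in (\ref{tri}) shows that the coefficient of $z_i^{-2}$ does not depend on $j$. Hence, for a constant symmetric matrix $(\sigma_{ij})$,
\begin{equation}
\tG_{ij}=\frac{\sigma_{ii}}{z_i^2}-\frac{2\sigma_{ij}}{z_iz_j}+\frac{\sigma_{jj}}{z_j^2}.
\label{formA}
\end{equation}
The squared length is proportional to $\sum_{i,j}\sigma_{ij}\eta_i\eta_j$, where $\eta_i=\xi_i/z_i$ and $\sum_i\eta_iz_i=0$.

Let $\alpha=0$. The $f_{ij}$ are polynomials of degree at most two. Letting $y_i\to\infty$ in (\ref{tri}) shows that they have the same quadratic coefficient $\sigma\ge0$. If $\sigma=0$ they are constant, being positive. If $\sigma>0$, write $f_{ij}(t)=\sigma(t-\mu_{ij})^2+c_{ij}$. Letting $t_{ij},t_{jk}\to\infty$ in (\ref{tri}) gives $\mu_{ij}+\mu_{jk}\le\mu_{ik}$, and letting both tend to $-\infty$ gives the reverse inequality. So in either case
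\begin{equation}
\tG_{ij}=\sigma(t_{ij}-\mu_i+\mu_j)^2+c_{ij}.
\label{formB}
\end{equation}
Put ${\bf z}=({\bf w},1)\in H\times\R$. The squared length is then proportional to a constant quadratic form in the covector $\eta=(\xi,-\xi^\top{\bf w})$, which annihilates ${\bf z}$.

In both cases ${\bf z}$ is a vector of homogeneous coordinates for $\bv_\alpha(\bx)$, lying in a fixed open half-space. The inverse metric is conformal to a constant quadratic form $\Sigma$, restricted to the annihilator of ${\bf z}$, where it is positive-definite. Thus $\Sigma$ has at least $d$ positive eigenvalues. Choose linear coordinates ${\bf z}=(\bp,p_0)$, with dual coordinates $(\eta,\eta_0)$, in which $\Sigma=\|\eta\|^2+\kappa\eta_0^2$. If $\kappa>0$, a rotation makes $p_0>0$ on the half-space. If $\kappa\le0$, then $p_0$ cannot vanish on $\cS$, since the covector $(0,1)$ would then annihilate ${\bf z}$; so again we may take $p_0>0$. In the chart $p_0=1$, the map $\bx\mapsto\bp$ has the form (\ref{proj}), and the quadratic form is $\|\eta\|^2+\kappa(\eta^\top\bp)^2$. Positivity gives $1+\kappa\|\bp\|^2>0$, and comparison with (\ref{klein}) proves necessity.

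Reading the last step backwards shows that a Type I metric with parameter $\alpha$ satisfies (\ref{index}) with that $\alpha$. This gives uniqueness.\done
\vskip 0.2truein

\noindent We turn to the five lemmas.

\head{Lemma 1}\textit{If $\delta$ is conditionally coherent, then the level sets of $h_j$ are orthogonal to the $j$-rays in the local metric, (R1) and (R2) hold, and each $\delta(\bx,\cdot)$ is adapted.}

\head{Proof of Lemma 1}Use $h=h_j(\bx')$ and $\theta=\bx'_{(j)}$ as coordinates for $\bx'$. Let $\bx$ and $\tilde\bx$ have the same subcomposition $\theta_0$. For any $h$ and $\tilde h$, the functions $\delta(\bx;h,\cdot)$ and $\delta(\tilde\bx;\tilde h,\cdot)$ rank values of $\theta$ identically on their common domain. They cannot form part of a coordinate system, so
\begin{equation}
\dd_\theta\delta(\bx;h,\theta)\wedge\dd_\theta\delta(\tilde\bx;\tilde h,\theta)=0.
\label{parallel}
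\end{equation}
Take $\tilde\bx=\bx$ and $\tilde h=h_j(\bx)$. The second function is minimised at $\theta_0$, and hence so is the first. Thus $\dd_\theta\delta(\bx;h,\theta_0)=0$ for all $h$. Differentiating in $h$ gives the orthogonality, and with it (R2).

Next take $h=h_j(\bx)$ and $\tilde h=h_j(\tilde\bx)$. The leading term of (\ref{parallel}) at $\theta_0$ says that the two Hessians in $\theta$ send every vector to parallel covectors. They are therefore proportional. By orthogonality, their inverses give the inner products of the $\dd t_{kl}$, $k,l\ne j$, at $\bx$ and $\tilde\bx$. This is (R1).

Finally, put $\tilde\bx=\bx$ and differentiate (\ref{parallel}) in $\tilde h$ at $\tilde h=h$. This gives (\ref{adapted}).\done

\head{Lemma 2}\textit{Let $D\ge3$ and let $m$ be of Type I or II. Then $m$ is an analytic, conditionally coherent dissimilarity. Each $\bx'\neq\bx$ can be reached from $\bx$ by a piecewise smooth path on which $m(\bx,\cdot)$ has positive derivative after the start. For Type II, the local metric does not depend on $\beta$ and has
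\[
\Gamma_{ij}\propto\lambda_i^{-1}x_i^{-\gamma}+\lambda_j^{-1}x_j^{-\gamma}.
\]
Moreover $m_\beta(\bx,\bx+\bv)-m_0(\bx,\bx+\bv)=\beta C_\bx(\bv)+O(|\bv|^4)$ for a non-zero cubic form $C_\bx$.}

\head{Proof of Lemma 2}For Type I, the set $\bp(\cS)$ is convex, and geodesic segments provide the paths. The $j$-rays are mapped into the lines through one point of projective space, which is outside $\bp(\cS)$. These geodesics are concurrent, or perpendicular to a common hyperplane, or asymptotic. Let $(h,\theta)$ be the corresponding polar, equidistant or horospherical coordinates, so that $h$ is a balance and $\theta$ depends only on $\bx_{(j)}$. The law of cosines in these coordinates has the form
\[
m=A(h-h')+S(h)S(h')\,\delta_j(\theta,\theta'),
\]
where, up to scale, $S(h)$ is $h$, $1$, $\sin h$, $\sinh h$, $\cosh h$ or $e^h$, and is positive. This is (\ref{decomp}).

For Type II, let $s_k^{(j)}$ and $m^{(j)}$ be formed from the parts other than $j$, whose weights have sum $\lambda_{(j)}$. Then $s_k=s_k^{(j)}+c$ for all $k\ne j$, and both $c$ and $s_j$ are functions of the balance $h_j=s_j-c$. For finite weights, $\sum_{k\ne j}\lambda_k\exp(\gamma s_k^{(j)})=\lambda_{(j)}$, and substitution in (\ref{typeII}) gives
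\begin{equation}
m=\lambda_j\psi(s_j,s_j')+\lambda_{(j)}\psi(c,c')+e^{(\gamma-\beta)c+\beta c'}\,m^{(j)}.
\label{chain}
\end{equation}
The limiting values of $\gamma$ and $\beta$ follow by continuity. If $\lambda_j=\infty$ the same calculation applies, and if $\lambda_{(j)}=\infty$ then $c=0$ and (\ref{chain}) is immediate. This is again (\ref{decomp}).

We have $\partial\psi/\partial s'=e^{\gamma s'}\chi(s'-s)$, where $\chi(t)=\int_0^te^{(\beta-\gamma)u}\,\dd u$. Suppose no weight is negative. Then $m(\bx,\cdot)$ has positive-definite Hessian in the variables $e^{\gamma s_j'}$, or $s_j'$ if $\gamma=0$. These range over a convex set, and segments provide the paths. Suppose instead that $\lambda_j<0$, so that $\gamma=0$. Put $\tau=h_j(\bx')-h_j(\bx)$. The derivative in $\tau$ of the first two terms of (\ref{chain}) is
\[
\frac{\lambda_j\lambda_{(j)}}{\lambda_+}\big[\chi\{(1-\omega_j)\tau\}-\chi(-\omega_j\tau)\big],
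\]
which has the sign of $\tau$ and positive slope at $0$. We may therefore move along the $j$-ray until the balance is correct, and then use a segment for $m^{(j)}$, whose weights are positive. In all cases $m$ is a dissimilarity.

Lastly, with $t=s'-s$,
\[
\psi(s,s')=e^{\gamma s}\{t^2/2+(\gamma+\beta)t^3/6+O(t^4)\}.
\]
Writing $\nu_j=\lambda_je^{\gamma s_j}$, we obtain $g=\frac12\sum_j\nu_j(\dd s_j)^2$ and $C_\bx=\frac16\sum_j\nu_j(\dd s_j)^3$. For finite weights the only linear relation among the $\dd s_j$ is $\sum_j\nu_j\dd s_j=0$. With an infinite weight, the corresponding $s_j$ vanishes and the other $\dd s_j$ are independent. In both cases the gradient of $t_{ij}$ is $2(\be_i/\nu_i-\be_j/\nu_j)$, so $\Gamma_{ij}=2(\nu_i^{-1}+\nu_j^{-1})$. In the second case $C_\bx\neq0$ is clear. In the first, eliminating one $\dd s_j$ produces a mixed term which cannot cancel, because $D\ge3$.\done

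\head{Lemma 3}\textit{Let $D\ge4$. Let $F$ and $\tilde F$ be adapted, with $F-\tilde F=P(\bv)+O(|\bv|^{n+1})$, where $P$ is a homogeneous polynomial of degree $n\ge3$.}
\begin{itemize}
\item[(a)] \textit{If $n\ge4$, then $P$ is a multiple of $q^{n/2}$, and is zero for odd $n$.}
\item[(b)] \textit{If $n=3$, then $P$ lies in a space of dimension at most one which depends only on $g_\bx$. This space is zero unless (\ref{star}) holds at $\bx$.}
\item[(c)] \textit{If $P=\ell q$ for a linear form $\ell$, then $\ell=0$.}
\end{itemize}

\head{Proof of Lemma 3}Subtracting the two versions of (\ref{adapted}) gives
\[
\dd\{X_j(F-\tilde F)\}\wedge\dd F\wedge\dd h_j+\dd(X_j\tilde F)\wedge\dd(F-\tilde F)\wedge\dd h_j=0.
\]
At $\bx$, both $\dd(X_j\tilde F)$ and $\dd h_j$ are multiples of $\ell_j$, so the second term is $O(|\bv|^n)$. The terms of degree $n-1$ give $\dd(\partial_jP)\wedge\dd q\wedge\dd\ell_j=0$, where $\partial_j$ is the derivative along $\be_j$. As $d\ge3$, the sets on which $q$ and $\ell_j$ are constant are connected. So $\partial_jP$ is invariant under the orthogonal maps fixing $\be_j$, and
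\[
\partial_jP=H_j(\ell_j,q)
\]
for a polynomial $H_j$. If $P=\ell q$, this forces $\ell$ to be a multiple of every $\ell_j$, which proves (c).

For $j\ne k$, the functions $\ell_j,\ell_k,q$ are algebraically independent. Denoting partial derivatives of $H_j$ by second subscripts, equality of the mixed derivatives of $P$ gives
\[
g_{jk}H_{j,1}+2\ell_kH_{j,2}=g_{jk}H_{k,1}+2\ell_jH_{k,2}.
\]
Differentiating in $\ell_j$ and $\ell_k$ shows that $H_{j,12}$ is a function of $q$ alone, the same for all $j$. By homogeneity it is a multiple of $q^{(n-4)/2}$, and it vanishes unless $n$ is even. After subtracting a multiple of $q^{n/2}$ from $P$ when $n$ is even, we therefore have
\[
H_j=a_j\ell_j^{n-1}+b_jq^{(n-1)/2},
\]
with $b_j=0$ for even $n$. Substituting and setting $\ell_k=0$ yields
\[
g_{jk}a_j\ell_j^{n-2}=b_k\ell_jq^{(n-3)/2},\qquad j\ne k.
\]
If $n\ge4$, both sides vanish. Since $\sum_{k\ne j}g_{jk}=-g_{jj}\ne0$, all $a_j$ and $b_j$ are zero. This proves (a).

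If $n=3$, then $a_j\ell_j(\be_k)=b_k$ for $k\ne j$. Hence $a_j\ell_j(\be_j)=b_j-b_+$, where $b_+=\sum_kb_k$, and so
\[
a_i\ell_i-a_j\ell_j=-b_+\,\dd t_{ij}.
\]
If $b_+=0$, all $a_j$ and $b_j$ vanish. Thus $P$ is determined linearly by $b_+$. If $b_+\ne0$, the gradient of $t_{ij}$ is a combination of $\be_i$ and $\be_j$, which $\dd t_{kl}$ annihilates. This proves (b).\done

\head{Lemma 4}\textit{Let $D\ge4$, let $\delta$ be conditionally coherent, and let $m$ be of Type I or II with the same local metric. Fix $\bx$, put $F=\delta(\bx,\cdot)$ and $M=m(\bx,\cdot)$, and suppose that $F-M=O(|\bv|^4)$. Then $F$ is an increasing function of $M$ near $\bx$, and $\dd F\wedge\dd M=0$ on all of $\cS$.}

\head{Proof of Lemma 4}By Lemma 3(a) and induction, for every $n$ there is a polynomial $\phi_n$ with $F-\phi_n(M)=O(|\bv|^n)$. Take Morse coordinates at $\bx$, agreeing with $\bv$ to first order, in which $M=q$. Let $S_r$ be the sphere of radius $r$, and let $W(r)$ be the largest oscillation of $F$ on a sphere of radius at most $r$. Then
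\begin{equation}
W(r)=O(r^n)\qquad\text{for every }n.
\label{flat}
\end{equation}

\textit{Step 1: $W$ vanishes near $0$.} By Lemma 1, the balances of $\delta$ and $m$ locally have the same level sets. Normalise them so that $h_j=\ell_j+O(|\bv|^2)$. Call two points of $S_r$ \textit{linked} if some $h_j$ takes the same value at both, and this value has modulus at least $\epsilon r$. We claim that, for suitable $\epsilon>0$ and $N$ and all small $r$, any two points of $S_r$ are joined by at most $N$ links.

To see this, rescale to the unit sphere, where $h_j/r\to\ell_j$ in $C^1$. At any unit vector $\bv$, at least two of the forms, say $\ell_j$ and $\ell_k$, are non-zero, since the forms span the dual space and sum to zero. If $\bv\notin\operatorname{span}(\be_j,\be_k)$, then $(\ell_j,\ell_k)$ has rank two on the sphere at $\bv$. Any two points near $\bv$ are then linked to a common third. Otherwise we may assume that $\bv$ is not parallel to $\be_j$. As $d\geq3$, there is a unit vector $\bv'\notin\operatorname{span}(\be_j,\be_k)$ with $\ell_j(\bv')=\ell_j(\bv)$ and $\ell_k(\bv')\ne0$. Every point near $\bv$ is linked to a point near $\bv'$, so four links suffice. The claim follows by compactness and connectedness.

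Let $\bx',\bx''\in S_r$ be linked through $h_j$. Slide them along their $j$-rays to points $\hat\bx',\hat\bx''$ with $h_j=0$. Conditional coherence of $m$ gives
\[
M(\hat\bx')=M(\hat\bx'')=r^2-h_j(\bx')^2/g_{jj}+O(r^3)\le\rho^2r^2
\]
for a fixed $\rho<1$. In the coordinates of Lemma 1, $F(h,\cdot)$ is a function of $F(0,\cdot)$. This function is Lipschitz near $0$, uniformly for small $h$. Indeed, along a segment from $\theta_0$ the derivative of $F(h,\cdot)$ is $O(|\theta-\theta_0|)$, while that of $F(0,\cdot)$ is at least a positive constant times $|\theta-\theta_0|$. Therefore $|F(\bx')-F(\bx'')|\le CW(\rho r)$, and so $W(r)\le NC\,W(\rho r)$. Iterating this inequality and using (\ref{flat}) with $NC\rho^n<1$ gives $W(r)=0$ for small $r$. Thus $F$ is a function of $M$ near $\bx$, and it is increasing because $F$ has no other critical point.

\textit{Step 2: extension to $\cS$.} Let $Z$ be the interior of the set where $\dd F\wedge\dd M=0$. We claim that
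\begin{equation}
\bx'+s\be_j\in Z,\quad\bx'+t\be_k\in Z,\quad j\ne k\qquad\Longrightarrow\qquad\bx'\in Z.
\label{rect}
\end{equation}
The form $\dd M\wedge g(\be_j,\cdot)\wedge g(\be_k,\cdot)$ is analytic and is not identically zero near $\bx$. So for a dense set of $\bx''$ near $\bx'$, it is non-zero at $\bx''$, $\bx''+s\be_j$ and $\bx''+t\be_k$. At the last two points, $\dd F$ is a non-zero multiple of $\dd M$. Applying (\ref{parallel}) to both $\delta$ and $m$, we find that at $\bx''$ the covector $\dd F$ lies in $\operatorname{span}(\dd M,\dd h_j)$ and in $\operatorname{span}(\dd M,\dd h_k)$. It is thus a multiple of $\dd M$, and (\ref{rect}) follows by continuity.

By Step 1, there is $\tau>0$ such that $\bx+s\be_j\in Z$ for all $j$ and $|s|<\tau$. By (\ref{rect}) and induction on the number of non-zero coefficients, $\bx+\sum_ks_k\be_k\in Z$ whenever all $|s_k|<\tau$. Taking $s_j=s$ and $s_k=-s$ for $k\neq j$ gives $\bx+2s\be_j\in Z$. So $\tau$ can be doubled indefinitely, and $Z=\cS$.\done

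\head{Lemma 5}\textit{Let $D\ge4$. Under (R1) and (R2), the functions in (\ref{index}) satisfy $f_{ij}'''=\alpha^2f_{ij}'$.}

\head{Proof of Lemma 5}We use the Gauss, Codazzi and Riccati equations and Schur's theorem; see \cite{petersen}. For each $i$, let $g^i$ be the metric conformal to $g$ in which $\dd t_{kl}$ has squared length $e^{2\alpha y_i}\tG_{kl}$. If a set $B$ of parts contains $i$, the $g^i$-inner products of log-ratios within $B$ depend only on the subcomposition on $B$. For any $B$, the gradients of the log-ratios within $B$ span $\mathcal H_B=\bigcap_{j\notin B}\be_j^\perp$, which is integrable by (R2).

Choose four parts, including $i$. The $g^i$-gradients of their log-ratios project to the corresponding gradients on the four-part simplex, and so do their Lie brackets. That simplex therefore inherits (\ref{index}) and (R2), and we may assume that $D=4$.

If $i\in B$ and $t,t'$ are log-ratios within $B$, then in the metric $g^i$
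\[
2\nabla_{\nabla t}\nabla t'=\nabla\langle\dd t,\dd t'\rangle+[\nabla t,\nabla t']\in\mathcal H_B.
\]
So the leaves of $\mathcal H_B$ are totally geodesic. In particular, for $j\ne i$, $\be_j$ is normal to totally geodesic surfaces. By the Codazzi equation, $\be_j$ is an eigenvector of the Ricci tensor of $g^i$.\medskip

\textit{The case $\alpha\ne0$.} Let $U_i$ be the open set where the Ricci tensor of $g^i$ is not a multiple of $g^i$. Near a point of $U_i$, one of the three eigenvalues differs from both of the others. So, for some labelling $j,k,l$ of the other parts, $\be_j$ is orthogonal to $\be_k$ and $\be_l$. Then $\nabla t_{ij}$ is parallel to $\be_j$, and
\[
\tG_{jk}=\tG_{ij}+\tG_{ik},\qquad\tG_{jl}=\tG_{ij}+\tG_{il}.
\]
Differentiating gives $\partial_i\partial_n\tG_{ni}=0$ for every $n\ne i$, that is, $f_{ni}''=\alpha^2f_{ni}$. The required equation for $f_{ni}(t_{ni})$ therefore holds on the closure of $U_i\cup U_n$.

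Off this closure, $g^i$ and $g^n$ are both Einstein, and hence of locally constant curvature, the dimension being three. Also $g^n=\zeta^{-2}g^i$, where $\zeta=e^{\alpha t_{ni}}$. We use the classical argument of Brinkmann \cite{brinkmann}. Under this conformal change, the trace-free Ricci tensor changes by the trace-free part of $\zeta^{-1}\Hess\zeta$. Hence $\Hess\zeta=a\,g^i$ for some function $a$. If $K$ is the curvature of $g^i$, the Ricci identity gives $\dd a=-K\dd\zeta$. Since $\dd|\nabla\zeta|^2=2a\,\dd\zeta$, the function $|\nabla\zeta|^2$ is locally a quadratic polynomial in $\zeta$. But $|\nabla\zeta|^2=\alpha^2\zeta f_{ni}$. Thus $f_{ni}$ is locally a combination of $e^{\alpha t}$, $1$ and $e^{-\alpha t}$, as required.\medskip

\textit{The case $\alpha=0$.} Now all the $g^i$ coincide, and all four $\be_j$ are Ricci eigenvectors. Their only linear relation is $\sum_j\be_j=0$, so the eigenvalues are equal and the metric has constant curvature $K$.

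The metric is complete. Indeed, (\ref{tri}) gives
\[
f_{12}(t+s)^{1/2}\le f_{12}(t)^{1/2}+f_{23}(0)^{1/2}+f_{32}(s)^{1/2},
\]
so $f_{12}^{1/2}$ grows at most linearly. The function $r=\int_0^{t_{12}}f_{12}(t)^{-1/2}\,\dd t$ has unit gradient and tends to $\pm\infty$ with $t_{12}$. The same holds for every pair, so bounded sets are relatively compact.

The gradient lines of $r$ are thus geodesics defined for all time. Along them, the principal curvatures $k_1,k_2$ of the level surfaces of $r$ satisfy $k'=-k^2-K$. A solution on all of $\R$ requires $k^2\le-K$.

We show that $k_1=k_2$. Since $\mathcal H_{\{1,2,3\}}$ and $\mathcal H_{\{1,2,4\}}$ have totally geodesic leaves and contain $\nabla r$, the gradients of $t_{13}$ and $t_{14}$ within a level surface are principal directions. On the open set where $k_1\ne k_2$, they are orthogonal. On a given surface their lengths depend only on $t_{13}$ and $t_{14}$ respectively, so the surface is flat there. The Gauss equation gives $k_1k_2=-K$. Together with $k_1^2,k_2^2\le-K$, this gives $(k_1-k_2)^2\le0$, a contradiction.

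Applying this to every pair, we have $\Hess t_{ij}=a_{ij}\,g^1+b_{ij}(\dd t_{ij})^2$ for some functions $a_{ij},b_{ij}$. The Hessians of $t_{12},t_{23},t_{31}$ sum to zero. Evaluating the sum on $\be_4$ gives $a_{12}+a_{23}+a_{31}=0$. The three squares are linearly independent, so $b_{12}=b_{23}=b_{31}=0$. Then $\dd|\nabla t_{12}|^2=2a_{12}\,\dd t_{12}$, so $2a_{12}=f_{12}'$, and similarly for the other two pairs. Hence
\[
f_{12}'(t_{12})+f_{23}'(t_{23})+f_{31}'(t_{31})=0.
\]
Differentiating in $y_1$ and $y_2$ gives $f_{12}'''=0$.\done

\section{Discussion and Conclusions}

The $\alpha$-transformations were introduced as a convenient path between two competing geometries. Theorem 1 shows that they follow from a property which those geometries share, and Corollary 1 recovers the $\alpha$-metrics exactly. Since every real $\alpha$ is allowed, conditional coherence does not favour either side of the debate, which supports the position taken in \cite{ptw}. What remains to be chosen is finite-dimensional, and by Corollary 2 it can be chosen without a distributional model.\medskip

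The results concern smooth dissimilarities on the open simplex. They do not cover non-smooth distances such as total variation, and they say nothing about how zeros should be treated. Corollary 2 is a statistical guarantee and does not provide an efficient algorithm. It would be of interest to find a corresponding principle for power metrics on covariance matrices and shape spaces, where there is no obvious analogue of a subcomposition.

\begin{thebibliography}{99}
\small
\bibitem{ait86} Aitchison, J. (1986). \textit{The Statistical Analysis of Compositional Data}. Chapman and Hall.
\bibitem{ait92} Aitchison, J. (1992). On criteria for measures of compositional difference. \textit{Math. Geol.} 24, 365--379.
\bibitem{baxter} Baxter, M.J. (1995). Standardization and transformation in principal component analysis, with applications to archaeometry. \textit{Appl. Statist.} 44, 513--527.
\bibitem{brinkmann} Brinkmann, H.W. (1925). Einstein spaces which are mapped conformally on each other. \textit{Math. Ann.} 94, 119--145.
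\bibitem{cw} Campbell, S. and Wong, T.-K.L. (2025). A mathematical study of the excess growth rate. arXiv:2510.25740.
\bibitem{chentsov} Chentsov, N.N. (1982). \textit{Statistical Decision Rules and Optimal Inference}. American Mathematical Society.
\bibitem{cca} Cichocki, A., Cruces, S. and Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. \textit{Entropy} 13, 134--170.
\bibitem{cam} Clarotto, L., Allard, D. and Menafoglio, A. (2022). A new class of $\alpha$-transformations for the spatial analysis of compositional data. \textit{Spatial Statistics} 47, 100570.
\bibitem{cr} Cressie, N. and Read, T.R.C. (1984). Multinomial goodness-of-fit tests. \textit{J. R. Statist. Soc. B} 46, 440--464.
\bibitem{csiszar} Csisz\'ar, I. (1991). Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. \textit{Ann. Statist.} 19, 2032--2066.
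\bibitem{ep} Egozcue, J.J. and Pawlowsky-Glahn, V. (2005). Groups of parts and their balances in compositional data analysis. \textit{Math. Geol.} 37, 795--828.
\bibitem{fs} Foster, J. and Shneyerov, A. (1999). A general class of additively decomposable inequality measures. \textit{Economic Theory} 14, 89--111.
\bibitem{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem{laskowski} Laskowski, M.C. (1992). Vapnik--Chervonenkis classes of definable sets. \textit{J. London Math. Soc.} 45, 377--384.
\bibitem{leontief} Leontief, W. (1947). Introduction to a theory of the internal structure of functional relationships. \textit{Econometrica} 15, 361--373.
\bibitem{mn} Magdalou, B. and Nock, R. (2011). Income distributions and decomposable divergence measures. \textit{J. Econom. Theory} 146, 2440--2454.
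\bibitem{ptw} Pantazis, Y., Tsagris, M.T. and Wood, A.T.A. (2018). Gaussian asymptotic limits for the $\alpha$-transformation in the analysis of compositional data. arXiv:1812.07485.
\bibitem{pr} Papamichalis, M. and Ruane, R. (2026). Which question is your attention metric answering? Attention rows as compositional data. arXiv:2608.14712.
\bibitem{petersen} Petersen, P. (2016). \textit{Riemannian Geometry}, 3rd ed. Springer.
\bibitem{sw11} Scealy, J.L. and Welsh, A.H. (2011). Regression for compositional data by using distributions defined on the hypersphere. \textit{J. R. Statist. Soc. B} 73, 351--375.
\bibitem{sw14} Scealy, J.L. and Welsh, A.H. (2014). Colours and cocktails: compositional data analysis. \textit{Aust. N. Z. J. Stat.} 56, 145--169.
\bibitem{shorrocks} Shorrocks, A.F. (1984). Inequality decomposition by population subgroups. \textit{Econometrica} 52, 1369--1385.
\bibitem{tpw} Tsagris, M.T., Preston, S. and Wood, A.T.A. (2011). A data-based power transformation for compositional data. \textit{Proceedings of the 4th Compositional Data Analysis Workshop}.
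\bibitem{vw} van der Vaart, A.W. and Wellner, J.A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\bibitem{watson} Watson, D.F. and Philip, G.M. (1989). Measures of variability for geological data. \textit{Math. Geol.} 21, 233--254.
\bibitem{wilkie} Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \textit{J. Amer. Math. Soc.} 9, 1051--1094.
\end{thebibliography}

\end{document}
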